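# Minimum-norm convergence and $o(t^{-2})$ rates for Tikhonov-regularized mixed primal–dual dynamics and algorithms whenever a saddle point exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xiao, He and Zhao introduced a mixed-order primal–dual dynamical system with implicit Hessian damping and Tikhonov regularization, together with an implicit algorithm. For the critical regularizations $a/t^2$ and $a/k^2$, they proved $\mathcal O(t^{-2})$ and $\mathcal O(k^{-2})$ rates in $\mathbb R^n$ for objectives with Lipschitz gradient. They obtained convergence to the minimum-norm solution under a lower bound on $a$ and a condition on the trajectory. We show that the existence of a saddle point suffices. In arbitrary Hilbert spaces, for every $\alpha>3$ and $a>0$, the primal variable converges strongly to the minimum-norm solution and the multiplier converges weakly to a dual solution. The gap, feasibility violation and objective residual are $o(t^{-2})$, respectively $o(k^{-2})$. The constraint operator need not have closed range, and for the algorithm the objective may be any proper lower semicontinuous convex function. The $o(t^{-2})$ feasibility rate is optimal in this generality. The proofs use an energy anchored at an average of the future of the trajectory.

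**Keywords.** linearly constrained convex optimization, mixed primal–dual dynamics, Tikhonov regularization, minimum-norm solution, nonsmooth optimization

## 1 Introduction

Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces. This paper concerns the problem
$$\min_{x\in\mathcal H} f(x)\quad\text{subject to}\quad Ax=b,\tag{1}$$
where $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $A:\mathcal H\to\mathcal K$ is bounded and linear, and $b\in\mathcal K$. Nonsmooth objectives occur in basis pursuit and linear programming, and operators without closed range are typical of inverse problems. For $\rho\ge0$, let
$$\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2 .$$
We assume throughout that $\mathcal L_\rho$ has a saddle point. The saddle-point set is then $S\times\Lambda$, where $S$ is the solution set of (1), $f^*$ is its optimal value, and $\Lambda=\{\lambda:\mathcal L_\rho(\cdot,\lambda)\ge f^*\}$. We write $x^*=\operatorname{Proj}_S0$.

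Su, Boyd and Candès [2] modeled Nesterov's method by an inertial system with damping $\alpha/t$. Primal–dual versions for (1) with $\mathcal O(t^{-2})$ rates were studied by Boţ and Nguyen [3] and, with a first-order dual equation, by He, Hu and Fang [4]. Implicit Hessian damping was analyzed by Alecsa, László and Pinţa [5]. For unregularized primal–dual methods, He et al. [6, 7] obtained little-$o$ rates.

To select $x^*$, Attouch, Chbani and Riahi [8] added a Tikhonov term $\epsilon(t)x(t)$. For the critical choice $\epsilon(t)=a/t^2$, Attouch and László [9] proved fast rates. They proved convergence to $x^*$ under the *ball condition* that the trajectory eventually stays inside, or eventually stays outside, $B(0,\|x^*\|)$.

Li, Xiao, He and Zhao [1] combined these ingredients in the system
$$\begin{cases}\ddot x+\dfrac\alpha t\dot x+\nabla_x\mathcal L_\rho(z,\lambda)+\epsilon(t)x=0,\qquad z=x+\beta(t)\dot x,\\[2mm] \dot\lambda=t\Big(Az-b+\dfrac{3t}{2\alpha}A\dot z\Big),\end{cases}\tag{2}$$
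for $t\ge t_0>0$. Here $\beta(t)=\gamma+\beta_0/t$, and we allow either $\gamma>0$, $\beta_0\in\mathbb R$ or $\gamma=0$, $\beta_0\ge0$. Eliminating $\ddot x$ from $\dot z$ gives the expanded dual equation printed in [1].

For $\alpha>3$, $\rho>0$ and $\epsilon(t)=a/t^2$, Theorems 2.2 and 2.3 of [1] give $\mathcal O(t^{-2})$ rates in $\mathbb R^n$ when $\nabla f$ is Lipschitz. They give $x(t)\to x^*$ if, in addition, $a\ge2\alpha(\alpha-3)/9$ and the ball condition holds. The corresponding discrete theorems have analogous hypotheses, including smoothness of $f$.

The ball condition has been removed in three related settings.

- Li and Xiao [10] proved convergence to $x^*$ and $o(t^{-2})$ rates for a mixed-order system with a different dual equation. They work in continuous time, in $\mathbb R^n$, with an $L$-Lipschitz gradient. As recorded in [11, Table 1], they require $\alpha>3+L\limsup\beta(t)^2$.
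- Li, He and Xiao [11] treated unconstrained dynamics and a proximal-gradient method in Hilbert spaces.
- Li and Xiao [12] and Ma, Li and Xiao [13] treated primal–dual systems in Hilbert spaces in which the dual variable is also regularized.

In (2) the multiplier is not regularized. The usual energy therefore has no dissipation in $\lambda$, while its derivative is bounded only by a multiple of the nonintegrable function $a\|x^*\|^2/t$. In [1], $\lambda$ is controlled separately, using the Lipschitz continuity of $\nabla f$ and the coercivity of $AA^*$ on $\operatorname{Ran}A$. Neither property is available for general data.

Our contributions are the following.

**(i)** We construct an energy whose reference point solves an equation backward in time. It bounds the primal and dual variables together, with constants independent of $f$, $A$, $b$, $\rho$ and the dimension (Theorem 2.1).

**(ii)** For $\epsilon(t)=a/t^2$, every $a>0$ and every $\alpha>3$, we prove strong convergence to $x^*$, weak convergence of the multiplier, $o(t^{-2})$ rates and integral estimates (Theorem 2.2). No ball condition, closed range or Lipschitz constant is used. The rates also hold at $x(t)$ itself, and the primal results extend to slower regularization (Theorem 2.3).

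**(iii)** We prove the corresponding results for the algorithm of [1] with an arbitrary proper lower semicontinuous convex objective (Theorem 3.1). To our knowledge, this is new even in $\mathbb R^n$.

The energy $E$ below is a variant of the one in [1], and the use of the projection inequality for $x^*$ follows [11]. Testing a monotone nonlinearity against future values of its argument is the idea behind the noncausal multipliers of O'Shea [14] and Zames and Falb [15], although we use no result from that theory.

Section 2 analyzes (2), and Section 3 analyzes the algorithm. Section 4 gives applications and sharpness examples, and Section 5 concludes.

## 2 Convergence Analysis of the Dynamical System

In this section $f:\mathcal H\to\mathbb R$ is convex and $C^1$, and $(x,\lambda)\in C^2\times C^1$ is any solution of (2) on $[t_0,+\infty)$. Such solutions exist for all initial data when, for instance, $\nabla f$ is Lipschitz. We assume:

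**(A)** $\alpha>3$; $\epsilon$ is positive, $C^1$, nonincreasing and tends to $0$; $t^2\epsilon(t)$ is nondecreasing; and $t\beta(t)\epsilon(t)\to0$.

This covers $\epsilon(t)=a/t^r$ for all $a>0$ and $1<r\le2$, and also $0<r\le1$ when $\gamma=0$.

Fix any $\lambda^*\in\Lambda$ and put
$$G=\mathcal L_\rho(\cdot,\lambda^*)-f^*\ge0,\qquad N(y)=\tfrac12\|y\|^2-\tfrac12\|x^*\|^2=\langle x^*,y-x^*\rangle+\tfrac12\|y-x^*\|^2 .$$
We use logarithmic time, writing $D=t\,\frac{d}{dt}$ and $d\tau=dt/t$. Set
$$\mu=\tfrac{2\alpha}3,\qquad \sigma=\tfrac{\alpha-3}3,\qquad e=t^2\epsilon,\qquad\eta=\frac{De}{e},\qquad\delta=\frac{\beta(t)}t .$$
Then $\alpha-1-\mu=\sigma$ and $\mu-2=2\sigma$. By (A), we have $0\le\eta\le2$, $e\ge e(t_0)>0$ and $e\delta\to0$. Also $\delta\to0$, and $\delta\ge0$ for large $t$. Define
$$v=Dx,\qquad p=\lambda-\lambda^*,\qquad F=t^2G(z),\qquad w=t^2(Az-b),\qquad q=p-w/\mu,$$
$$R_0=F+\|v\|^2+e\|z-x^*\|^2+\|p\|^2,\qquad R=R_0+\|w\|^2 .$$
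Since $x=z-\delta v$, system (2) gives
$$J+ez+t^2\big(\nabla G(z)+A^*p\big)=0,\qquad J:=Dv+(\alpha-1-e\delta)v,\tag{3}$$
$$\mu Dp=t^2A\,Dz+\mu w,\qquad Dq=2\sigma(p-q).\tag{4}$$
For large $t$ we also have
$$Dz=v+\delta Y,\qquad Y:=J+cv,\tag{5}$$
where $c=D\delta/\delta-(\alpha-1-e\delta)$ is bounded. If $\delta\equiv0$, take $c=0$.

Given a horizon $T$ and a small $\kappa>0$, let $m=\mu+\kappa$ and define $u$ on $[t_0,T]$ by
$$Du=\kappa(u-\tilde z),\qquad u(T)=x^*,\qquad\text{where }\ \tilde z=z-\frac\eta m(z-x^*).\tag{6}$$
Explicitly, $u(t)=(t/T)^\kappa x^*+\int_t^T\kappa(t/s)^\kappa\tilde z(s)\,ds/s$. Since $0\le\eta/m\le1$,
$$u(t)\in\mathcal C(t):=\overline{\operatorname{conv}}\big(\{x^*\}\cup\{z(s):s\ge t\}\big).\tag{7}$$
Put
$$d=z-u,\qquad F_u=t^2G(u),\qquad w_u=t^2(Au-b),\qquad\nu=q+\frac m{\kappa\mu}w_u,$$
$$Q_m(v,d)=\tfrac12\|v\|^2+m\langle v,d\rangle+\tfrac{m(\alpha-1)}2\|d\|^2 .$$
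The form $Q_m$ is positive definite, uniformly for $0\le\kappa\le\sigma/2$, because $\alpha-1-m=\sigma-\kappa$. Our two energies are
$$\begin{aligned}E&=F+eN(z)+Q_\mu(v,z-x^*)+\tfrac\mu2\|p\|^2,\\ V&=F+eN(z)+Q_m(v,d)+\tfrac\mu2\|p\|^2-mF_u-\frac{me}\kappa N(u)-\frac{\mu\kappa}{2(\kappa+2)}\|\nu\|^2 .\end{aligned}\tag{8}$$
Below, $C$ and $c_0$ denote positive constants depending only on $\alpha$, $t_0$, $\beta(\cdot)$ and $\epsilon(\cdot)$. A constant $C_\kappa$ may also depend on $\kappa$. None of them depends on $T$.

**Lemma 2.1.** *Assume (A). There are $\kappa_0>0$ and $t_1\ge t_0$, depending only on $\alpha,t_0,\beta(\cdot),\epsilon(\cdot)$, such that for $0<\kappa\le\kappa_0$ and $t_1\le t\le T$,*
$$DV+\Delta\le C\kappa\eta R-\frac m\kappa(De)N(u),\qquad \Delta:=\sigma F+\frac\sigma2\|v\|^2+\frac\delta2\|Y\|^2+\kappa\|\nu-p\|^2 .\tag{9}$$
*Moreover, for $t\ge t_1$,*
$$DE+e\|z-x^*\|^2\le(De)N(z)-\mu e\langle x^*,z-x^*\rangle.\tag{10}$$

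*Proof.* We take the inner product of (3) with $P=Dz+md$ and estimate the four resulting terms.

*(a) The inertial term.* We have $Dd=v+\delta Y-Du$ and
$$DQ_m=\langle v+md,Dv\rangle+m\langle v+(\alpha-1)d,Dd\rangle .$$
Since $\langle J,P\rangle=\langle J,v+md\rangle+\delta\langle Y-cv,Y\rangle$, it follows that
$$\begin{aligned}\langle J,P\rangle-DQ_m={}&(\sigma-\kappa)\|v\|^2+\delta\|Y\|^2-e\delta\langle v,v+md\rangle\\&-\delta\langle Y,(c+m)v+m(\alpha-1)d\rangle+m\langle v+(\alpha-1)d,Du\rangle .\end{aligned}\tag{11}$$
By (6),
$$Du=-\kappa d+\frac{\kappa\eta}m(z-x^*),\qquad\|Du\|^2\le C\kappa^2\big(\|d\|^2+\eta\|z-x^*\|^2\big).\tag{12}$$
By Young's inequality, the sum of the last three terms of (11) is at least
$$-\tfrac\delta2\|Y\|^2-C(\kappa+\delta+e\delta)\big(\|v\|^2+\|d\|^2\big)-C\kappa\eta R .$$
Since $e\ge e(t_0)$, for $\kappa_0$ small and $t_1$ large we obtain
$$\langle J,P\rangle\ge DQ_m+\tfrac\sigma2\|v\|^2+\tfrac\delta2\|Y\|^2-\tfrac e2\|d\|^2-C\kappa\eta R .$$

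*(b) The objective term.* Convexity gives $t^2\langle\nabla G(z),P\rangle\ge DF+(m-2)F-mF_u$. Since $G\ge0=G(x^*)$, it also gives
$$-DG(u)=\kappa\langle\nabla G(u),\tilde z-u\rangle\le\kappa G(\tilde z)\le\kappa G(z).$$
Hence $DF_u\ge2F_u-\kappa F\ge F_u-\kappa F$. If $m\kappa\le\sigma/2$, then
$$t^2\langle\nabla G(z),P\rangle\ge D(F-mF_u)+(m-2-m\kappa)F\ge D(F-mF_u)+\sigma F .$$

*(c) The constraint term.* We have $\kappa\mu(\nu-p)=mw_u-\kappa w$ and $Dw_u=(\kappa+2)w_u-\kappa(1-\eta/m)w$. Together with (4), these identities yield
$$t^2AP=\mu Dp-\kappa\mu(\nu-p),\qquad D\nu=(\kappa+2)(\nu-p)+\frac\eta\mu w.\tag{13}$$
Writing $p=\nu-(\nu-p)$, we get
$$\langle p,t^2AP\rangle=\mu\langle p,Dp\rangle-\frac{\kappa\mu}{\kappa+2}\langle\nu,D\nu\rangle+\kappa\mu\|\nu-p\|^2+\frac{\kappa\eta}{\kappa+2}\langle\nu,w\rangle .$$
The last term is at least $-\frac\kappa2\|\nu-p\|^2-\kappa\eta R$, because $\eta\le2$. Since $\mu>2$,
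$$\langle p,t^2AP\rangle\ge D\Big(\frac\mu2\|p\|^2-\frac{\mu\kappa}{2(\kappa+2)}\|\nu\|^2\Big)+\kappa\|\nu-p\|^2-\kappa\eta R .$$

*(d) The Tikhonov term.* By (12), $md=-\frac m\kappa Du+\eta(z-x^*)$. Using $\langle z,d\rangle=\|d\|^2+\langle u,d\rangle$ and $e\eta=De$, we find
$$e\langle z,P\rangle=D\Big(eN(z)-\frac{me}\kappa N(u)\Big)+em\|d\|^2+(De)\Big(\frac m\kappa N(u)+\langle u,z-x^*\rangle-N(z)\Big).$$
Now $\langle u,z-x^*\rangle-N(z)=\frac12\|u-x^*\|^2-\frac12\|d\|^2$. Since $0\le De\le2e$ and $m>2$,
$$e\langle z,P\rangle\ge D\Big(eN(z)-\frac{me}\kappa N(u)\Big)+e\|d\|^2+\frac m\kappa(De)N(u).$$

The four terms sum to zero by (3), which proves (9).

For (10), use $P=Dz+\mu(z-x^*)$ instead. Identity (11) holds with $\kappa=0$ and $u\equiv x^*$. The first three terms are then bounded below by $DQ_\mu-\frac e2\|z-x^*\|^2$, by $DF$, and by $\frac\mu2D\|p\|^2$, respectively. The fourth equals
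$$D\big(eN(z)\big)-(De)N(z)+\mu e\|z-x^*\|^2+\mu e\langle x^*,z-x^*\rangle .$$
Adding these gives (10). ∎

**Remark 1.** For $\epsilon(t)=a/t^2$, the right-hand side of (9) vanishes, so $V$ is nonincreasing. The source term proportional to $a\|x^*\|^2/t$ in [1, Lemma 2.1] has no counterpart here.

**Theorem 2.1.** *Assume (A), and let $B=R(t_1)+\|x^*\|^2$. Then*
$$R(t)\le C\,B\,t^2\epsilon(t)\qquad(t\ge t_1),$$
*where $t_1$ and $C$ do not depend on $\mathcal H,\mathcal K,f,A,b,\rho$ or the trajectory. Moreover,*
$$\liminf_{t\to+\infty}\langle x^*,z(t)-x^*\rangle\ge0.\tag{14}$$

*Proof.* Define the nonincreasing function
$$\zeta(t)=\sup_{y\in\mathcal C(t)}\Big(\tfrac14\|y-x^*\|^2-N(y)\Big)=\sup_{y\in\mathcal C(t)}\Big(\langle x^*,x^*-y\rangle-\tfrac14\|y-x^*\|^2\Big).$$
It satisfies $0\le\zeta\le\|x^*\|^2$. By (7), $N(y)\ge\frac14\|y-x^*\|^2-\zeta(t)$ for both $y=z(t)$ and $y=u(t)$.

At time $t_1$, we have $Q_m(v,d)\le C(R+\|u-x^*\|^2)$ and
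$$-\frac{me}\kappa N(u)\le-\frac{me}{4\kappa}\|u-x^*\|^2+\frac{me}\kappa\|x^*\|^2 .$$
After decreasing $\kappa_0$, the total coefficient of $\|u-x^*\|^2$ is negative. Thus $V(t_1)\le C_\kappa B$, whatever the value of $u(t_1)$.

At time $T$, we have $u=x^*$ and $\nu=q$. Therefore
$$V(T)\ge c_0R_0(T)-e(T)\zeta(T)-C\kappa\|q(T)\|^2 .$$
Integrating (9) gives, for every $T\ge t_1$ and $0<\kappa\le\kappa_0$,
$$c_0R_0(T)+\int_{t_1}^T\!\Delta\,d\tau\le C\kappa\Big(\|q(T)\|^2+\int_{t_1}^T\!\eta R\,d\tau\Big)+C_\kappa\Big(B+e(T)\zeta(T)+\int_{t_1}^T\!\zeta\,De\,d\tau\Big).\tag{15}$$

By (4), for $t'\le t$ the vector $q(t)$ is an average of $q(t')$ and the values of $p$ on $[t',t]$. Also $w=\mu(p-q)$. Hence
$$\|q(t)\|\le\max\Big\{\|q(t')\|,\sup_{[t',t]}\|p\|\Big\},\qquad R\le C\big(R_0+\|q\|^2\big).\tag{16}$$
Fix $T'\ge t_1$ and let $M=\max_{[t_1,T']}R_0/e$. Since $e$ is nondecreasing, (16) gives $\|q\|^2+R\le C(B+M)e$ on $[t_1,T']$. Insert this in (15) for each $T\in[t_1,T']$, use $\int_{t_1}^T\eta e\,d\tau\le e(T)$, and divide by $e(T)$. The result is
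$$c_0M\le C\kappa M+C_\kappa B .$$
Choosing $\kappa$ with $C\kappa\le c_0/2$ gives $M\le CB$, independently of $T'$. This proves the bound on $R$.

In particular, $z$ is bounded, $G(z)\to0$ and $Az-b\to0$. By weak lower semicontinuity, every weak cluster point $\bar z$ of $z$ belongs to $S$. It therefore satisfies $\langle x^*,\bar z-x^*\rangle\ge0$, which proves (14). ∎

We now state the main result for the critical regime.

**Theorem 2.2.** *Assume (A) and that $t^2\epsilon(t)$ is bounded. This includes $\epsilon(t)=a/t^2$ for every $a>0$ and $\alpha>3$. Then:*

*(a) $x(t)\to x^*$ strongly;*

*(b) $\|\dot x(t)\|=o(t^{-1})$, and*
$$\mathcal L_\rho(z(t),\lambda^*)-f^*=o(t^{-2}),\qquad\|Az(t)-b\|=o(t^{-2}),\qquad|f(z(t))-f^*|=o(t^{-2});$$

*(c)* $\displaystyle\int_{t_0}^{+\infty}\Big(t\big(\mathcal L_\rho(z,\lambda^*)-f^*\big)+t\|\dot x\|^2+t^3\|Az-b\|^2\Big)dt<+\infty$;

*(d) $\lambda(t)$ converges weakly to a point of $\Lambda$.*

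*Proof.* By Theorem 2.1, $R$ and $E$ are bounded. Since $e$ is bounded and nondecreasing, $De$ and $\eta$ are $d\tau$-integrable. Fix $\kappa=\kappa_0$. In this proof, $\bar C$ denotes constants that may depend on the trajectory but not on $t$, $T$, $L$ or $y$.

*Step 1: integral estimates.* The right-hand side of (15) is bounded. Hence $F+\|v\|^2+\delta\|Y\|^2$ is $d\tau$-integrable, and $\int_{t_1}^T\|\nu-p\|^2d\tau\le\bar C$. By (7),
$$\|w_u(t)\|\le\sup_{s\ge t}\|w(s)\|,\tag{17}$$
so $\|\nu-q\|\le\bar C$. From (4) and (13),
$$D(\nu-q)=(\kappa+2)(\nu-p)-(2\sigma-\eta)(p-q).$$
Taking the inner product with $\nu-q=(\nu-p)+(p-q)$ and applying Young's inequality gives
$$\tfrac12D\|\nu-q\|^2+\sigma\|p-q\|^2\le\bar C\|\nu-p\|^2+\bar C\eta.\tag{18}$$
Integrate over $[t_1,T]$ and let $T\to+\infty$. Since $w=\mu(p-q)$, we obtain $\int^{+\infty}\|w\|^2d\tau<+\infty$. This proves (c).

By (4) and (5), $Dz$ and $Dq$ are square integrable for $d\tau$. The Cauchy–Schwarz inequality then gives, for every $L>1$,
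$$\sup_{s\in[t/L,t]}\big(\|z(s)-z(t)\|+\|q(s)-q(t)\|\big)\to0.\tag{19}$$

*Step 2: strong convergence.* Fix $L>1$. By (10), (14) and the integrability of $De$,
$$E(t)+e(t_0)\int_{t'}^t\|z-x^*\|^2d\tau\le E(t')+o(1)\qquad\text{uniformly for }t'\in[t/L,t].\tag{20}$$
Take $t'=t/L$ and use (19). Then $(\log L)\limsup_{t\to+\infty}\|z(t)-x^*\|^2\le\bar C$. Letting $L\to+\infty$ shows that $z\to x^*$. Since $x=z-\delta v$, (a) follows.

*Step 3: approximate optimality of the averaged multiplier.* For $y\in\mathcal H$, equation (3) and convexity give, at every time $s$,
$$s^2\big(G(y)+\langle p,Ay-b\rangle\big)\ge F+\langle p,w\rangle-\langle J+ez,y-z\rangle.\tag{21}$$
Integrate over $[t/2,t]$ with respect to $d\tau$. The left-hand side becomes
$$\tfrac38t^2\big(G(y)+\langle\bar p(t),Ay-b\rangle\big),\qquad\bar p(t):=\frac8{3t^2}\int_{t/2}^ts\,p(s)\,ds .$$
On the right-hand side, $F\ge0$, the vectors $p$, $v$ and $J-Dv+ez$ are bounded, and
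$$\langle Dv,y-z\rangle=D\langle v,y-z\rangle+\langle v,Dz\rangle .$$
The integrals of $\|w\|$ and $\|Dz\|$ over $[t/2,t]$ tend to zero by Step 1, and $z\to x^*$. Therefore
$$t^2\big(G(y)+\langle\bar p(t),Ay-b\rangle\big)\ge-\bar C\|y-x^*\|-o(1),\tag{22}$$
where the term $o(1)$ does not depend on $y$. Moreover, $\bar p(t)-q(t)\to0$, by $p=q+w/\mu$, Step 1 and (19).

*Step 4: little-$o$ rates.* Taking $y=z(t)$ in (22) and using the boundedness of $w$ gives
$$F+\langle q,w\rangle\ge-o(1).\tag{23}$$
Since $z\to x^*$ and $p=q+w/\mu$,
$$E=\tfrac\mu2\|q\|^2+F+\langle q,w\rangle+\tfrac12\|v\|^2+\tfrac1{2\mu}\|w\|^2+o(1).$$
By Step 1, we can choose $t'=t'(t)\in[t/2,t]$ such that $(F+\|v\|^2+\|w\|^2)(t')\to0$. By (19), $E(t')=\frac\mu2\|q(t)\|^2+o(1)$. Hence (20) gives, at time $t$,
$$F+\langle q,w\rangle+\tfrac12\|v\|^2+\tfrac1{2\mu}\|w\|^2\le o(1).$$
Together with (23), this yields $v\to0$ and $w\to0$, and then $F\to0$. Finally, for every $y$,
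$$|f(y)-f^*|\le G(y)+\|\lambda^*\|\,\|Ay-b\|+\tfrac\rho2\|Ay-b\|^2 .\tag{24}$$
This proves (b).

*Step 5: convergence of the multiplier.* We now have $\bar p-p\to0$. Fixing $y$ and dividing (22) by $t^2$ gives $\liminf_{t\to+\infty}\mathcal L_\rho(y,\lambda(t))\ge f^*$. Since $\mathcal L_\rho(y,\cdot)$ is affine and continuous, every weak cluster point of $\lambda$ lies in $\Lambda$.

By (7) and (17), $u(t)\to x^*$ and $\nu(t)-p(t)\to0$ as $t\to+\infty$, uniformly in $T\ge t$. Since $F_u\ge0$ and $F_u(T)=0$, definition (8) gives
$$V(t)\le\frac\mu{\kappa+2}\|p(t)\|^2+o(1),\qquad V(T)=\frac\mu{\kappa+2}\|p(T)\|^2+o(1),$$
with the same uniformity. Integrating (9) gives $V(T)\le V(t)+\bar C(\sup e-e(t))$. Letting first $T\to+\infty$ and then $t\to+\infty$, we find $\limsup\|p\|\le\liminf\|p\|$.

Thus $\|\lambda(t)-\lambda^*\|$ has a limit for every $\lambda^*\in\Lambda$, and all weak cluster points of $\lambda$ belong to $\Lambda$. Opial's lemma [16] states that these two properties imply weak convergence to a point of $\Lambda$. This proves (d). ∎

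The next theorem covers every $\epsilon$ allowed by (A) and transfers the rates to the trajectory $x$ itself.

**Theorem 2.3.** *Assume (A). Then $x(t)\to x^*$ strongly and $\|\dot x(t)\|=o(\sqrt{\epsilon(t)})$. For both $y=z$ and $y=x$,*
$$\mathcal L_\rho(y(t),\lambda^*)-f^*=o(\epsilon(t)),\qquad|f(y(t))-f^*|=o(\epsilon(t)),\qquad\|Ay(t)-b\|=o\big(\sqrt{\epsilon(t)}/t\big).$$

*Proof.* We first show that $R=o(e)$. If $e$ is bounded, the proof of Theorem 2.2 shows this for every term of $R$ except $\|p\|^2$, and that term is not needed below.

Suppose that $e\to+\infty$, and let $M=\limsup R_0/e$, which is finite by Theorem 2.1. Applying (16) with $t'$ arbitrarily large gives $\limsup(\|q\|^2+R)/e\le CM$. By (14),
$$0\le\zeta(t)\le\sup_{s\ge t}\big[\langle x^*,x^*-z(s)\rangle\big]_+\to0 .$$
Divide (15) by $e(T)$, use $\eta R=(De)R/e$, and let $T\to+\infty$. This gives $c_0M\le C\kappa M$ for every small $\kappa$. Hence $M=0$ and $R=o(e)$.

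In both cases,
$$F+\|v\|^2+\|w\|^2+e\|z-x^*\|^2=o(e).$$
The assertions for $\dot x$ and $y=z$ follow from (24) and $\sqrt\epsilon/t=\mathcal O(\epsilon)$. Also $\|x-z\|^2=o(\delta^2e)\to0$, so $x\to x^*$.

For $y=x$, we may assume that $\delta>0$ for large $t$. Let $(\varphi,\psi)$ be either $(G,\epsilon)$ or $(\|A\cdot-b\|^2,\epsilon/t^2)$. Then $-D\psi\le4\psi$, and convexity gives $\delta D\varphi(x)\le\varphi(z)-\varphi(x)$. The ratio $\chi=\varphi(x)/\psi\ge0$ therefore satisfies
$$\delta D\chi\le\frac{\varphi(z)}\psi-(1-4\delta)\chi .$$
Since $\varphi(z)/\psi\to0$ and $\delta\to0^+$, this forces $\chi\to0$. The objective estimate follows from (24). ∎

**Remark 2.** Assumption (A) includes every power law $a/t^r$ admitted by [1, Theorem 2.3]. That theorem also admits some functions $\epsilon$ for which $t^2\epsilon(t)$ fails to be nondecreasing. We make no claim about those.

## 3 The Implicit Primal–Dual Algorithm and Its Convergence Analysis

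Now let $f$ be any proper lower semicontinuous convex function. Fix $\theta\ge2$ and $h>0$, and set $s=h^2$ and $\beta_k=\gamma/h+\beta_0/(ks)$. Choose an integer $K_0>\theta$ such that $1+\beta_k>0$ for $k\ge K_0$. Starting from arbitrary $x_{K_0-1},x_{K_0},\lambda_{K_0}$, consider for $k\ge K_0$
$$\begin{cases}z_k=x_k+\beta_k(x_k-x_{k-1}),\\[1mm] 0\in(k+\alpha-\theta)(x_{k+1}-x_k)-(k-\theta)(x_k-x_{k-1})+ks\big(\partial_x\mathcal L_\rho(z_{k+1},\lambda_{k+1})+\epsilon_kx_{k+1}\big),\\[1mm] \lambda_{k+1}=\lambda_k+ks\Big(Az_{k+1}-b+\dfrac{k+1-\theta}\mu A(z_{k+1}-z_k)\Big).\end{cases}\tag{25}$$
This is Algorithm 1 of [1]. Indeed, with $n=k+1-\theta$, its auxiliary quantities are
$$y_k=x_k+\frac{n-1}\mu(x_k-x_{k-1}),\qquad\omega_k=ks\Big(1+\frac n\mu\Big)\Big(\beta_{k+1}-\frac n{n-1}\beta_k\Big).$$
Substituting $y_k$ in its primal inclusion gives the second line of (25). Its dual update becomes the third line because
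$$y_{k+1}+\frac{n\beta_k}{n-1}(y_{k+1}-y_k)+\frac{\omega_k}{ks}(x_{k+1}-x_k)=z_{k+1}+\frac n\mu(z_{k+1}-z_k).$$
After elimination of $x_{k+1}$ and $\lambda_{k+1}$, scheme (25) says that $z_{k+1}$ minimizes $f$ plus a continuous strongly convex quadratic. The iterates are therefore well defined, and $z_{k+1}\in\operatorname{dom}f$. We assume:

**(A′)** $\alpha>3$; $\epsilon_k$ is positive, nonincreasing and tends to $0$; $k^2\epsilon_k$ is nondecreasing; and $k\beta_k\epsilon_k\to0$.

We omit the index $k$ when possible and write $\phi^-=\phi_{k-1}$. Define
$$D\phi=(k-\theta)(\phi-\phi^-),\qquad\int_i^j\phi\,d\tau=\sum_{k=i+1}^j\frac{\phi_k}{k-\theta}.$$
Then $\int_i^jD\phi\,d\tau=\phi_j-\phi_i$. For a scalar sequence $r$, a convex function $\varphi$ and $\xi\in\partial\varphi(\phi)$,
$$D(r\phi)=r^-D\phi+(Dr)\phi,\qquad\langle\phi,D\phi\rangle=\tfrac12D\|\phi\|^2+\frac{\|D\phi\|^2}{2(k-\theta)},\qquad D\varphi(\phi)\le\langle\xi,D\phi\rangle.\tag{26}$$
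The role of $t^2$ is played by $W=sk(k+1-\theta)$. Set
$$e=W\epsilon,\qquad\eta=\frac{De}{e^-},\qquad\delta=\frac{\beta_k}{k-\theta},\qquad\pi=\frac{W^-}W,\qquad g=\frac{DW}{W^-}=2-\frac{\theta-2}{k-1}.$$
By (A′),
$$1+\frac{\theta-1}{k(k-\theta)}\le\frac e{e^-}\le\frac W{W^-} .$$
Thus $(\theta-1)/k\le\eta\le g$, and consequently
$$0\le2-g\le\eta\le2,\qquad g\to2,\qquad\pi\to1,\qquad e/e^-\to1,\qquad e^-\delta\to0.\tag{27}$$

Define $v,p,F,w,q,R_0,R$ as in Section 2, with $W$ in place of $t^2$. Multiplying the last two lines of (25) by $k+1-\theta$ and shifting the index gives, for some $\xi\in\partial G(z)$,
$$J+e^-z+W^-(\xi+A^*p)=0,\qquad J:=Dv+(\alpha-1-e^-\delta)v,\tag{28}$$
$$\mu Dp=W^-A\,Dz+\mu\pi w,\qquad Dq=(\mu-g)\pi(p-q).\tag{29}$$
For large $k$, we have $Dz=v+\delta^-Y$ with $Y=J+cv$. Here $c=D\delta/\delta^--(\alpha-1-e^-\delta)$ is bounded, and we again take $c=0$ if $\delta\equiv0$.

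For an integer horizon $T$, define $u$ by (6), which now reads
$$u_T=x^*,\qquad u_{k-1}=\Big(1-\frac\kappa{k-\theta}\Big)u_k+\frac\kappa{k-\theta}\tilde z_k.\tag{30}$$
For $\kappa\le1$ and $k>K_0$, this is a convex combination. Hence (7) holds with $\{z_j:j\ge k\}$, and $G(u_k)<+\infty$. Define $d,F_u,w_u,\nu,E,V$ as before, again with $W$ in place of $t^2$. Constants now depend only on $\alpha,\theta,s,K_0$ and the sequences $(\beta_k)$ and $(\epsilon_k)$.

**Lemma 3.1.** *Assume (A′). There are $\kappa_0>0$ and $k_1>K_0$, depending only on these parameters, with the following properties. For $0<\kappa\le\kappa_0$ and $k_1<k\le T$, inequality (9) holds with $\delta^-$ in place of $\delta$. For $k>k_1$,*
$$DE+e^-\|z-x^*\|^2\le(De)N(z)-\mu e^-\langle x^*,z-x^*\rangle .$$

*Proof.* Take the inner product of (28) with $P=Dz+md$. In this proof, $o(1)$ denotes null sequences depending only on the parameters, and not on $\kappa$ or $T$.

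*(a)* Since $Q_m$ is convex, (26) shows that (11) holds with "$\ge$", with $e^-\delta$ in place of $e\delta$, and with $\delta^-$ in the two terms containing $Y$. Relation (12) is unchanged. The same use of Young's inequality gives
$$\langle J,P\rangle\ge DQ_m+\tfrac\sigma2\|v\|^2+\tfrac{\delta^-}2\|Y\|^2-\tfrac{e^-}2\|d\|^2-C\kappa\eta R .$$

*(b)* The subgradient inequality and (26) give
$$W^-\langle\xi,P\rangle\ge DF+(m-g)\pi F-m\pi F_u .$$
By (30) and convexity, $-DG(u)\le\kappa G(z)$. Since $g\ge1$, it follows that $DF_u\ge\pi(F_u-\kappa F)$. For $m\kappa\le\sigma/2$ and $\pi\ge2/3$, we obtain
$$W^-\langle\xi,P\rangle\ge D(F-mF_u)+\sigma F .$$

*(c)* We have $Dw_u=\pi\big[(\kappa+g)w_u-\kappa(1-\eta/m)w\big]$. By (29), the identities (13) become
$$W^-AP=\mu Dp-\kappa\mu\pi(\nu-p),\qquad D\nu=\pi\Big[(\kappa+g)(\nu-p)+\frac\eta\mu w\Big].\tag{31}$$
Therefore
$$\begin{aligned}\langle p,W^-AP\rangle={}&\mu\langle p,Dp\rangle-\frac{\kappa\mu}{\kappa+2}\langle\nu,D\nu\rangle+\kappa\mu\pi\|\nu-p\|^2\\&+\frac{\kappa\pi}{\kappa+2}\big\langle\nu,\eta w-\mu(2-g)(\nu-p)\big\rangle .\end{aligned}$$
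Apply (26) to the first two terms, and bound the term containing $\eta w$ as in Lemma 2.1. Two new errors appear, each with a coefficient at most $C\kappa$. By (27) and (31), they satisfy
$$(2-g)|\langle\nu,\nu-p\rangle|\le\eta R+o(1)\|\nu-p\|^2,\qquad\frac{\|D\nu\|^2}{k-\theta}\le o(1)\big(\|\nu-p\|^2+\eta R\big).$$
Since $\mu\pi-\frac12-o(1)\ge1$ for large $k$,
$$\langle p,W^-AP\rangle\ge D\Big(\frac\mu2\|p\|^2-\frac{\mu\kappa}{2(\kappa+2)}\|\nu\|^2\Big)+\kappa\|\nu-p\|^2-C\kappa\eta R .$$

*(d)* By (12) and $e^-\eta=De$,
$$e^-\langle z,P\rangle=e^-\Big(\langle z,Dz\rangle-\frac m\kappa\langle u,Du\rangle+m\|d\|^2\Big)+(De)\langle u,z-x^*\rangle .$$
When (26) is applied, the only new negative term has size
$$\frac{me^-\|Du\|^2}{2\kappa(k-\theta)}\le o(1)\,e^-\|d\|^2+C\kappa\eta R .$$
The computation in part (d) of Lemma 2.1, with $De\le2e^-$, therefore gives
$$e^-\langle z,P\rangle\ge D\Big(eN(z)-\frac{me}\kappa N(u)\Big)+\frac{e^-}2\|d\|^2+\frac m\kappa(De)N(u)-C\kappa\eta R .$$

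Adding (a)–(d) proves the first assertion. For the second, take $P=Dz+\mu(z-x^*)$. By (26) and (29), the first three terms are at least $DQ_\mu-\frac{e^-}2\|z-x^*\|^2$, $DF$ and $\frac\mu2D\|p\|^2$. The fourth is at least $D(eN(z))-(De)N(z)+\mu e^-\langle z,z-x^*\rangle$. Adding them completes the proof. ∎

**Theorem 3.1.** *Let $f$ be proper, lower semicontinuous and convex, assume (A′), and let $(x_k,z_k,\lambda_k)$ be generated by (25).*

*(i) For $k\ge k_1$, we have $R_k\le C(R_{k_1}+\|x^*\|^2)\,k^2\epsilon_k$. Here $k_1$ and $C$ are independent of the problem data and the initial points.*

*(ii) $x_k\to x^*$ and $z_k\to x^*$ strongly, $\|x_k-x_{k-1}\|=o(\sqrt{\epsilon_k})$, and*
$$\mathcal L_\rho(z_k,\lambda^*)-f^*=o(\epsilon_k),\qquad|f(z_k)-f^*|=o(\epsilon_k),\qquad\|Az_k-b\|=o(\sqrt{\epsilon_k}/k).$$
*The feasibility estimate also holds at $x_k$. The other two hold at $x_k$ if $f$ is real-valued.*

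*(iii) Suppose that $k^2\epsilon_k$ is bounded, as it is for $\epsilon_k=a/k^2$ with any $a>0$. Then the three displayed rates are $o(k^{-2})$, the sequence $\lambda_k$ converges weakly to a point of $\Lambda$, and*
$$\sum_{k>K_0}\Big(k\big(\mathcal L_\rho(z_k,\lambda^*)-f^*\big)+k\|x_k-x_{k-1}\|^2+k^3\|Az_k-b\|^2\Big)<+\infty .$$

*Proof.* We follow the proofs of Theorems 2.1–2.3, using Lemma 3.1 and the discrete integral. The window $[t/L,t]$ is replaced by the integers from $\lfloor k/L\rfloor$ to $k$, whose $d\tau$-length tends to $\log L$. The identity $\eta e=De$ is replaced by $\eta e\le2De$, valid for large $k$ by (27). This changes only constants.

The endpoint bounds on $V$ and inequality (17) use only (7), $u_T=x^*$ and the monotonicity of $W$. They remain valid, and hence so does (15). Apart from the energy lemma, the equations of motion entered the proofs in four places, which we now verify.

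*The bound (16).* By (29),
$$(1+r_k)q_k=q_{k-1}+r_kp_k,\qquad r_k=\frac{(\mu-g_k)\pi_k}{k-\theta}>0 .$$
Thus $q_k$ is a convex combination of $q_{k-1}$ and $p_k$, which gives (16). The proof of Theorem 2.1 now yields (i) and (14), since $G$ is weakly lower semicontinuous. If $e\to+\infty$, the proof of Theorem 2.3 yields $R=o(e)$.

*Step 1 of Theorem 2.2.* Let $e$ be bounded. By (29) and (31),
$$D(\nu-q)=\pi\big[(\kappa+g)(\nu-p)-(\mu-g-\eta)(p-q)\big].$$
We have $\frac12D\|\nu-q\|^2\le\langle\nu-q,D(\nu-q)\rangle$ by (26), and $\pi(\mu-g)\ge4\sigma/3$. Hence (18) holds, and the series in (iii) converges. The sequences $Dz=v+\delta^-Y$ and $Dq=(\mu-g)\pi w/\mu$ are square integrable for $d\tau$, which gives (19). Step 2 then gives (20) and $z_k\to x^*$.

*Step 3 of Theorem 2.2.* For $y\in\operatorname{dom}f$, equation (28) gives (21) with the weight $W^-$ on the left and with $e^-$ in place of $e$. Sum over the window with $L=2$. The total weight is
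$$\int_{\lfloor k/2\rfloor}^kW^-d\tau=s\sum_{j=\lfloor k/2\rfloor+1}^k(j-1)\sim\tfrac38W_k .$$
Let $\bar p_k$ be the corresponding weighted mean of $p$. Integration by parts is replaced by the exact identity
$$\langle Dv,y-z\rangle=D\langle v,y-z\rangle+\langle v^-,Dz\rangle .$$
Since $v^-$ is bounded, we obtain (22) with $W_k$ in place of $t^2$, and $\bar p_k-q_k\to0$. The choice $y=z_k$ is allowed because $z_k\in\operatorname{dom}f$.

Steps 4 and 5 use only (7)–(9), (17), (19), (20), (22), (24) and the integral estimates. They therefore apply unchanged. This proves (iii), and the assertions of (ii) about $z_k$ and $x_k-x_{k-1}$. Also $x_k-z_k=-\delta_kv_k\to0$.

*Passage from $z_k$ to $x_k$.* For large $k$, the coefficients $\beta_k$ are nonnegative and bounded, and $x_k=(z_k+\beta_kx_{k-1})/(1+\beta_k)$. Let $(\varphi,\psi_k)=(\|A\cdot-b\|^2,\epsilon_k/k^2)$, or $(\varphi,\psi_k)=(G,\epsilon_k)$ if $f$ is real-valued. By convexity, $\chi_k=\varphi(x_k)/\psi_k$ satisfies
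$$\chi_k\le\frac{\varphi(z_k)}{\psi_k}+\frac{\beta_k}{1+\beta_k}\,\frac{\psi_{k-1}}{\psi_k}\,\chi_{k-1}.$$
By (A′), $\psi_{k-1}/\psi_k\to1$. The coefficient of $\chi_{k-1}$ therefore has upper limit less than $1$, so $\chi_k\to0$. Together with (24), this completes the proof. ∎

## 4 Examples

The first example applies the discrete theorem. The other two show that the continuous results are sharp.

**Example 1: Nonsmooth problems.** Consider basis pursuit, where $f=\|\cdot\|_1$ on $\mathbb R^n$ and $Ax=b$ is consistent. Consider also a solvable linear program, where $f$ is a linear function plus the indicator of $\mathbb R^n_+$. In both cases a saddle point exists by polyhedral duality.

For every $\alpha>3$ and $\epsilon_k=a/k^2$ with $a>0$, Theorem 3.1 shows that $x_k$ converges to the solution of least Euclidean norm and that $\lambda_k$ converges to a dual solution. The objective residual and feasibility violation at $z_k$ are $o(k^{-2})$. The critical-regime theorems of [1] apply to neither problem.

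**Example 2: The feasibility rate is optimal.** Let $\mathcal H=\mathcal K=\ell^2(\mathbb N)$, $f=0$, $b=0$ and $A=\operatorname{diag}(j^{-2})_{j\ge1}$. Then $x^*=0$ and we may take $\lambda^*=0$. Let $\epsilon(t)=a/t^2$ and $\alpha>3$. We claim that for every continuous positive function $\psi$ with $\psi(t)\to+\infty$, some trajectory of (2) satisfies
$$\limsup_{t\to+\infty}\ \psi(t)\,t^2\|Az(t)-b\|=+\infty .$$

Suppose not. The system is linear, so $w(t)$ is a bounded linear function of the data at time $t_1$. By the uniform boundedness principle, $\|w(t)\|\le\bar C/\psi(t)$ for all $t\ge t_1$ and all data of norm one.

Take $x(t_1)=\dot x(t_1)=0$, and let $\lambda(t_1)$ be the $j$th unit vector. The solution stays on the $j$th coordinate axis, so we regard it as scalar. Then $q(t_1)=R(t_1)=1$. Theorem 2.1 bounds $z$ and $v$ uniformly in $j$, and hence
$$|w(t)|\le\bar C\min\{t^2/j^2,\ 1/\psi(t)\}.$$
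After the substitution $t=jr$, dominated convergence gives $\int_{t_1}^{2j}|w|\,d\tau\to0$ as $j\to\infty$. Since $Dq=2\sigma w/\mu$, we obtain, uniformly on $[j,2j]$,
$$q\to1,\qquad w\to0,\qquad p\to1,\qquad z=j^2w/t^2\to0,\qquad x=z-\delta v\to0 .$$
The primal equation reads
$$D^2x+(\alpha-1)Dx+ax+(t/j)^2p+\rho j^{-2}w=0 .$$
In the variable $r=t/j\in(1,2)$, we have $D=r\,d/dr$. Passing to the limit in the sense of distributions gives $r^2=0$, a contradiction.

**Example 3: The endpoint $\alpha=3$.** Let $\mathcal H=\mathcal K=\mathbb R$, $f=0$, $A=1$ and $b=0$, so that $\Lambda=\{0\}$. For $\alpha=3$, equation (4) shows that $\lambda(t)-t^2z(t)/2$ is constant. Whenever this constant is nonzero, conclusions (b) and (d) of Theorem 2.2 cannot both hold. Thus that theorem does not extend to $\alpha=3$.

## 5 Conclusion

For the mixed-order system and algorithm of [1], critical Tikhonov regularization of the primal variable alone selects the minimum-norm solution for every $\alpha>3$ and $a>0$. It also gives $o(t^{-2})$ and $o(k^{-2})$ rates and weak convergence of the multiplier. These conclusions hold in Hilbert spaces whenever a saddle point exists, and the discrete results need no smoothness. It remains to be seen whether the backward-in-time reference curve can also handle linearized or inexact versions of the algorithm, and regularizations with $t^2\epsilon(t)\to0$ and $\int^{+\infty}t\epsilon(t)\,dt=+\infty$.

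## References

[1] H.-L. Li, Y.-B. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144 (2026).

[2] W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).

[3] R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021).

[4] X. He, R. Hu, Y.-P. Fang, Fast primal–dual algorithm via dynamical system for a linearly constrained convex optimization problem, Automatica 146 (2022).

[5] C. D. Alecsa, S. C. László, T. Pinţa, An extension of the second order dynamical system that models Nesterov's convex gradient method, Appl. Math. Optim. 84 (2021).

[6] X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236 (2026).

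[7] X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization, arXiv:2605.19467 (2026).

[8] H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).

[9] H. Attouch, S. C. László, Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution, Math. Methods Oper. Res. 99 (2024).

[10] H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420 (2026).

[11] H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930 (2026).

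[12] H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133 (2026).

[13] Y. Ma, H. Li, Y. Xiao, Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping, arXiv:2611.01538 (2026).

[14] R. P. O'Shea, An improved frequency time domain stability criterion for autonomous continuous systems, IEEE Trans. Automat. Control 12 (1967).

[15] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).

[16] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967).
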